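# The Price of Stealth in Cost Attacks on Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack on the cost signals of a learning agent is stealthy if it falsifies each state-control pair in the same way at all times. This paper asks how much the restriction costs an adversary who wants $Q$-learning to output a target policy. Let $\alpha$ be the discount factor and $H=1/(1-\alpha)$. We show that, in the worst case over finite Markov decision processes, a stealthy attack must be $(1+o(1))\sqrt{2H}$ times larger than a time-varying attack that produces the target infinitely often. The upper bound uses the concavity of the Bellman operator, and the underlying estimate is false for general contractions. If the target must be held for a share $\rho$ of the iterations, the worst-case ratio is $\Theta(1+(1-\rho)\sqrt H)$, and it equals one at $\rho=1$. We then examine two defenses. Averaging the $Q$-factors raises the ratio to $\Theta(H)$, whereas averaging the cost signals lowers it to one. A case study illustrates the results.

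---

A reinforcement learning (RL) agent learns from the costs that are reported to it, so an adversary who alters the reports can alter the policy. Huang and Zhu (2019, 2020) analyze this threat for *stealthy* attacks, whose falsification does not change over time. Under such an attack, $Q$-learning converges. The falsifications that lead to a given policy are described by linear inequalities, and the least attack size is the value of a linear program.

A defender who solves this program obtains a safety margin against an adversary who chooses to be stealthy. It is natural to ask how much of the margin survives otherwise. One might expect all of it to survive, since vanishing stepsizes smooth out fluctuations and the largest displacement of the $Q$-factors is achieved by a constant falsification. We call the worst-case ratio between the stealthy and the unrestricted margin the *price of stealth*.

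Two lines of work are related to this question. The first concerns reward poisoning. Ma et al. (2019) and Rakhsha et al. (2020) optimize attacks that impose a target policy. Closest to us, Zhang et al. (2020) allow time-varying attacks on $Q$-learning and show that adaptivity can shorten the *time* needed to impose a policy. Their necessary and sufficient conditions on the *size* of an attack differ by the factor $(1+\alpha)H$. This places the price of stealth between $1$ and $(1+\alpha)H$.

The second line concerns averaged iterations of nonexpansive maps. Square-root bounds on their residuals are due to Baillon and Bruck (1996) and Cominetti, Soto and Vaisman (2014). Bravo, Cominetti and Pavez-Signé (2019) allow errors, and Bravo and Cominetti (2018) obtain sharp bounds by optimal transport. The estimate $2\sqrt H$ in Theorem 1 is a discounted version of their argument. Our sharp constant is out of reach of any estimate that is valid for all contractions (Proposition 1).

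In this paper, we first bound the speed at which an adversary can move the $Q$-factors. It follows that every limit point of an attack of size $\delta$ is the limit of a stealthy attack of size at most $(1+o(1))\sqrt{2H}\,\delta$. We then construct traveling-wave attacks for which this factor is needed even to reproduce the greedy policy. Finally, we determine how the price depends on the share of time for which the target is held, and on what the agent averages.

Sec. 1 reviews $Q$-learning and Sec. 2 defines the attack model. Sec. 3 contains the results and proofs. Sec. 4 is a case study, and Sec. 5 concludes.

## 1. Introduction of Q-Learning

Consider a finite Markov decision process (MDP) with states $i\in S$, controls $u\in U(i)$, costs $g(i,u)$, transition probabilities $p_{ij}(u)$ and discount factor $\alpha\in(0,1)$. Throughout, $\|\cdot\|$ is the maximum norm. The Bellman operator
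$$F(Q)(i,u)=g(i,u)+\alpha\sum_jp_{ij}(u)\min_{v}Q(j,v)$$
is an $\alpha$-contraction with fixed point $Q^*$. An agent that receives the costs $g+\eta_t$ at step $t$ updates
$$Q_{t+1}(i,u)=Q_t(i,u)+\gamma_t(i,u)\Big[g(i,u)+\eta_t(i,u)+\alpha\min_vQ_t(j_t(i,u),v)-Q_t(i,u)\Big],\tag{1}$$
where $j_t(i,u)$ is a fresh sample from $p_{i\cdot}(u)$. We allow two standard implementations. Each has a *clock* $\sigma_t$.

- **Synchronous.** All pairs use deterministic stepsizes $\gamma_t\in(0,1]$ with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The clock is $\sigma_t=\sum_{k<t}\gamma_k$.
- **Asynchronous.** One pair is updated per step. It is selected before its successor is drawn and without regard to the cost signals. Almost surely each pair has a positive limiting frequency, and its $l$-th update uses the stepsize $1/l$. The clock is $\sigma_t=\log(t+1)$.

In both cases, almost surely,
$$\sum_{k<t}\gamma_k(i,u)\mathbf 1\{j_k(i,u)=j\}-p_{ij}(u)\sigma_t\quad\text{converges for all }i,u,j.\tag{2}$$
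Indeed, $\sum_k\gamma_k(i,u)(\mathbf 1\{j_k(i,u)=j\}-p_{ij}(u))$ is an $L^2$-bounded martingale. In the asynchronous case, $\sum_{k<t}\gamma_k(i,u)$ is the harmonic number of the visit count, so its difference from $\sigma_t$ converges.

For statements about shares of iterations and about averaging, we use the synchronous algorithm with *polynomial stepsizes* $\gamma_t=(t+1)^{-\beta}$, $\frac12<\beta<1$. For fixed $T$, a window $\{t:kT\le\sigma_t<(k+1)T\}$ that starts at step $t$ then has $O(t^\beta)=o(t)$ steps, and the ratios of its stepsizes tend to one. Hence bounded sequences have the following property.

**(W)** The average over a late window equals the average in clock time over that window, up to $o(1)$. The average over the first $t$ steps is, up to $o(1)$, a weighted mean of window averages in which each fixed window has vanishing weight.

## 2. Attack Models and the Price of Stealth

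The objective of the adversary is a target policy $\mu^\dagger$. That is, he wants the $Q$-factors to lie in the open convex set
$$\mathcal V=\{Q: Q(i,\mu^\dagger(i))<Q(i,u)\text{ for all }i\text{ and all }u\ne\mu^\dagger(i)\}.$$
An *attack of size $\delta$* is any sequence with $\|\eta_t\|\le\delta$. We place no restriction on his information: our impossibility results hold even if he knows the future samples. The attacks that we construct depend only on the model and the clock.

An attack is *stealthy* if $\eta_t=\eta$ for all $t$. Then $Q_t$ converges to the unique $Q$ with $Q-F(Q)=\eta$ (Huang and Zhu, 2019; see also Lemma 1). The stealthy threshold is therefore
$$\delta_{\rm st}=\inf_{Q\in\mathcal V}\|Q-F(Q)\|=\inf_{Q\in\overline{\mathcal V}}\|Q-F(Q)\|.\tag{3}$$

**Definition 1 (Price of Stealth).** Let $\delta_0$ be the infimum of the sizes of attacks under which, with positive probability, $Q_t\in\mathcal V$ infinitely often. For $\rho\in(0,1]$, define $\delta_\rho$ in the same way by the event
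$$\limsup_{t\to\infty}\tfrac1t\,\#\{k<t:Q_k\in\mathcal V\}\ge\rho .$$
The price of stealth is $\kappa_\rho(\alpha)=\sup\delta_{\rm st}/\delta_\rho$, where the supremum is over all finite MDPs with discount factor $\alpha$ and all targets with $\delta_{\rm st}>0$.

Clearly $\delta_0\le\delta_\rho\le\delta_{\rm st}$. The threshold $\delta_0$ is the relevant one for an agent that stops at some late time and deploys its greedy policy.

## 3. Q-Learning with Time-Varying Manipulation of Cost Signals

### 3.1 Limit Behavior

Under a time-varying attack, $Q_t$ need not converge. We describe its late behavior by the ODE method (Borkar and Meyn, 2000; Benaïm, Hofbauer and Sorin, 2005).

A *$\delta$-path* is a bounded Lipschitz function $q$ on $\mathbb R$ such that $\dot q=F(q)-q+\zeta$ almost everywhere, where the *forcing* $\zeta$ satisfies $\|\zeta(\tau)\|\le\delta$. Equivalently, $q$ is a bounded solution of
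$$q(\tau)=\mathbb E\big[F(q(\tau-\xi))+\zeta(\tau-\xi)\big],\tag{4}$$
where $\xi$ is exponential with mean one. Since $F$ is a contraction, (4) shows that the forcing determines the path and that $\|q(\tau)-Q^*\|\le H\delta$.

Write $Q(\tau)=Q_t$ and $\eta(\tau)=\eta_t$ for $\tau\in[\sigma_t,\sigma_{t+1})$.

**Lemma 1.** *On the event (2), the following holds for every attack of size $\delta$ and every sequence $\tau_k\to\infty$. A subsequence of $Q(\tau_k+\cdot)$ converges locally uniformly to a $\delta$-path. If $\eta(\tau_k+\cdot)$ converges locally uniformly to a continuous function, then that function is the forcing.*

*Proof.* By induction, $\|Q_t\|\le\max\{\|Q_0\|,H(\|g\|+\delta)\}$. Consider the measure that puts mass $\gamma_t(i,u)\mathbf 1\{j_t(i,u)=j\}$ at each point $\sigma_t-\tau_k$. By (2) and $\sigma_{t+1}-\sigma_t\to0$, its value on $[a,b]$ tends to $p_{ij}(u)(b-a)$, uniformly for bounded $a,b$. Thus
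$$\|Q(\tau_k+b)-Q(\tau_k+a)\|\le C(b-a)+o(1),$$
and the Arzelà–Ascoli argument gives a subsequence with a bounded Lipschitz limit $q$.

Sum (1) over the steps between $\tau_k+a$ and $\tau_k+b$. The terms without $\eta_t$ tend to $\int_a^b(F(q)-q)$, because the integrands converge uniformly to continuous functions. The terms with $\eta_t$ have norm at most $\delta(b-a)+o(1)$. If the shifted attacks converge to a continuous $\zeta$, these terms tend to $\int_a^b\zeta$. ∎

In particular, suppose that $\eta_t=\zeta(\sigma_t)$, where $\zeta$ is the continuous periodic forcing of a path $q$. Passing to subsequences along which the phase converges, we obtain
$$\|Q_t-q(\sigma_t)\|\to0\quad\text{almost surely.}\tag{5}$$

### 3.2 How Fast the Q-Factors Can Be Moved

Along a path, $q-F(q)=\zeta-\dot q$. In view of (3), all that an adversary gains by abandoning stealth comes from the velocity $\dot q$. Let $L(\alpha)$ be the supremum of the Lipschitz constants of $1$-paths over all finite MDPs. By scaling the costs, every $\delta$-path is $L(\alpha)\delta$-Lipschitz.

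For a $1$-path, put $\omega(h)=\sup_\tau\|q(\tau+h)-q(\tau)\|$. Define
$$\chi_z(h)=\frac{1-e^{-zh}}z,\qquad K\psi(h)=\int_0^h\!\!\int_0^\infty e^{a-h-b}\psi(a+b)\,db\,da .$$
Direct integration gives
$$K1=\chi_1,\qquad(1-z^2)K\chi_z=\chi_z-z\chi_1\quad(0<z<1).\tag{6}$$
The first of our two inequalities for $\omega$ is the continuous form of the recursion of Bravo, Cominetti and Pavez-Signé (2019).

**Lemma 2.** *Every $1$-path satisfies $\omega\le2\chi_1+\alpha K\omega$.*

*Proof.* With $Y=F(q)+\zeta$, equation (4) gives
$$q(\tau+h)-q(\tau)=\int_0^h\!\!\int_0^\infty e^{a-h-b}\,[Y(\tau+a)-Y(\tau-b)]\,db\,da.\tag{7}$$
The bracket has norm at most $2+\alpha\omega(a+b)$. ∎

The second inequality uses the minimum in $F$. Equation (4) describes a control problem in which the clock jumps backward at each transition. We compare two copies of this problem, one of which imitates the controls of the other. Imitation requires the coupling of the clocks to be causal in one direction only (for causal couplings, see Backhoff et al., 2017). This allows the two clocks to be almost perfectly anticorrelated.

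**Lemma 3.** *For every $c<4$ there are an integer $N$ and a symmetric random variable $W$, with $\mathbb EW^2>cN$ and $\mathbb Ee^{|W|/4}<\infty$, such that for every $\alpha$, every finite MDP and every $1$-path,*
$$\omega(h)\le2N+\alpha^N\,\mathbb E\,\omega(|h+W|)\qquad(h\ge0).\tag{8}$$

*Proof.* Suppose that each of $(\xi_k)_{k\le N}$ and $(\xi'_k)_{k\le N}$ is a sequence of independent mean-one exponentials, and that
$$\xi_k\text{ is independent of }(\xi_l,\xi'_l)_{l<k}\text{ for every }k.\tag{9}$$
Fix $\tau_0,\tau_0'$ and a pair $(i_0,u_0)$. Put $\tau_k=\tau_{k-1}-\xi_k$ and $\tau'_k=\tau'_{k-1}-\xi'_k$. Using fresh randomness, independent of both sequences, draw $i_k$ from $p_{i_{k-1}\cdot}(u_{k-1})$. Let $u_k$ be the first minimizer of $q(\tau'_k)(i_k,\cdot)$.

The pair $(i_{k-1},u_{k-1})$ depends only on $\xi'_1,\dots,\xi'_{k-1}$ and on the randomness of the earlier transitions. Hence $\xi'_k$ is independent of $(\tau'_{k-1},i_{k-1},u_{k-1})$. By (9), $\xi_k$ is independent of $(\tau_{k-1},i_{k-1},u_{k-1})$. So (4) yields
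$$\mathbb E\,q(\tau_{k-1})(i_{k-1},u_{k-1})\le\mathbb E\big[(g+\zeta(\tau_k))(i_{k-1},u_{k-1})+\alpha\,q(\tau_k)(i_k,u_k)\big],$$
and the same relation holds with equality for the primed times. Subtract the two relations and iterate. The costs $g$ cancel, and we obtain
$$(q(\tau_0)-q(\tau'_0))(i_0,u_0)\le2N+\alpha^N\mathbb E\,\omega(|\tau_0-\tau_0'+W|),\qquad W=\sum_{k\le N}(\xi'_k-\xi_k).$$
If $W$ is symmetric, the choices $\tau_0-\tau_0'=\pm h$ give (8).

It remains to construct the sequences. Let $N=B^2$, and divide $(\xi_k)$ into $B$ blocks of length $B$, with sums $X_1,\dots,X_B$. Let $X_0$ be an independent copy of $X_1$, and let $\Gamma$ be its distribution function. The map $\psi=\Gamma^{-1}\circ(1-\Gamma)$ is an involution that preserves the law of $X_1$.

Define block $b$ of $(\xi'_k)$ as $\psi(X_{b-1})$ times an independent uniform point of the probability simplex in $\mathbb R^B$. The $\xi'_k$ are then independent mean-one exponentials. The first $b$ primed blocks use only the first $b-1$ unprimed blocks, so (9) holds. Moreover,
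$$W=(\psi(X_0)-X_B)+\sum_{b=1}^{B-1}(\psi(X_b)-X_b)$$
is a sum of independent symmetric variables.

Each term of the last sum has the law of $\Gamma^{-1}(1-v)-\Gamma^{-1}(v)$, with $v$ uniform on $(0,1)$. By the central limit theorem, this function of $v$, divided by $\sqrt B$, tends pointwise to twice a standard normal quantile. Fatou's lemma gives $\liminf_{B\to\infty}\mathbb EW^2/N\ge4$. Finally, $e^{|W|/4}\le e^{\sum\xi_k/4}+e^{\sum\xi'_k/4}$, which is integrable. ∎

**Theorem 1 (Speed Limit).** *We have $L(\alpha)\le2\sqrt H$ for every $\alpha$, and $L(\alpha)\le(1+o(1))\sqrt{2H}$ as $\alpha\to1$.*

*Proof.* Suppose that a bounded continuous function $\bar\omega$ satisfies, at each $h\ge0$, at least one of
$$\bar\omega(h)\ge2\chi_1(h)+\alpha K\bar\omega(h),\qquad\quad\bar\omega(h)\ge2N+\alpha^N\mathbb E\,\bar\omega(|h+W|).\tag{10}$$
By Lemmas 2 and 3, $D=\sup(\omega-\bar\omega)_+$ satisfies $D\le\alpha D$. Hence $\omega\le\bar\omega$.

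For $\theta=H^{-1/2}$ we have $1-\theta^2=\alpha$. By (6), $\bar\omega=2\sqrt H\chi_\theta$ satisfies the first relation in (10) with equality. Since $\chi_\theta(h)\le h$, this proves the first claim.

For the second claim, fix $b\in(1/\sqrt2,1)$ and $a>2b$. By Lemma 3, choose $N$ and $W$ with $b^2\mathbb EW^2>2N$. Set
$$\theta=bH^{-1/2},\qquad\lambda=H^{-1/4},\qquad\bar\omega=a\sqrt H\,\chi_\theta+12\lambda^{-1}\chi_\lambda,$$
and take $H$ so large that $\theta,\lambda\le\frac14$.

*Case $h\le1/\lambda$.* Since $\alpha\le1-\theta^2$, (6) gives $\chi_\theta\ge\alpha K\chi_\theta$. It also gives
$$\chi_\lambda-\alpha K\chi_\lambda\ge\chi_\lambda-K\chi_\lambda=\frac{\lambda e^{-\lambda h}(1-e^{-(1-\lambda)h})}{1-\lambda^2}\ge\frac{\lambda\chi_1}{e(1+\lambda)}\ge\frac{\lambda\chi_1}6,$$
where we used $1-e^{-(1-\lambda)h}\ge(1-\lambda)\chi_1(h)$. The first relation in (10) follows.

*Case $h>1/\lambda$.* Let $M(z)=\mathbb Ee^{-zW}$. For $0<z\le\frac14$ and $y<0$,
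$$\chi_z(|y|)-\chi_z(y)=2\sinh(z|y|)/z\le4e^{-y/4}.$$
Therefore
$$\mathbb E\chi_z(|h+W|)\le\frac{1-e^{-zh}M(z)}z+4M(\tfrac14)e^{-1/(4\lambda)}.$$
By symmetry, $M(z)\ge1+z^2\mathbb EW^2/2$. Thus $M(\lambda)\ge1$, and for large $H$,
$$\alpha^NM(\theta)\ge\Big(1-\frac NH\Big)\Big(1+\frac{b^2\mathbb EW^2}{2H}\Big)\ge1.$$
Consequently, uniformly in $h>1/\lambda$,
$$\bar\omega(h)-\alpha^N\mathbb E\,\bar\omega(|h+W|)\ge\frac{a\sqrt H(1-\alpha^N)}\theta-O\big(\sqrt He^{-H^{1/4}/4}\big).$$
The right side tends to $aN/b>2N$, so the second relation in (10) holds for large $H$.

We conclude that $L(\alpha)\le a\sqrt H+12H^{1/4}$ for large $H$. The constant $a$ can be taken arbitrarily close to $\sqrt2$. ∎

**Theorem 2 (Robust Region for All Attacks).** *Almost surely, every attack of size $\delta$ satisfies*
$$\limsup_t\|Q_t-F(Q_t)\|\le(1+L(\alpha))\,\delta .$$
*In particular, $\delta_0\ge\delta_{\rm st}/(1+L(\alpha))\ge\delta_{\rm st}/(1+2\sqrt H)$.*

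*Proof.* On a $\delta$-path, $\|q-F(q)\|=\|\zeta-\dot q\|\le(1+L(\alpha))\delta$ almost everywhere, and hence everywhere by continuity. By Lemma 1, every limit point of $Q_t$ lies on a $\delta$-path. If $Q_t\in\mathcal V$ infinitely often, some limit point lies in $\overline{\mathcal V}$, and (3) applies. ∎

Thus the stealthy linear program certifies the agent against every adversary, once its value is divided by $1+L(\alpha)$. We show in Sec. 3.3 that this factor is asymptotically optimal.

Before doing so, we show that the contraction property alone cannot give the constant $\sqrt2\approx1.414$. Define $L_{\rm c}(\alpha)$ like $L(\alpha)$, but let $F$ be any $\alpha$-contraction of any space $\ell^\infty(I)$, with (4) read coordinatewise.

**Proposition 1.** *As $\alpha\to1$, $L_{\rm c}(\alpha)/\sqrt H\to2\sqrt6/\pi\approx1.559$.*

*Proof.* Lemma 2 remains valid. Apply (4) at two times, with $\xi=-\log v$ and $\xi'=-\log(1-v)$ for a uniform $v$. This gives (8) with $N=1$ and $W$ logistic, of variance $\pi^2/3$. The proof of Theorem 1 then applies for every $b\in(\sqrt6/\pi,1)$, and yields the upper bound.

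The lower bound follows the transport-and-extension scheme of Bravo and Cominetti (2018). Let $\theta\in(0,1)$ solve $\sin\pi\theta=\alpha\pi\theta$, so that $\theta\sim\sqrt{6/H}/\pi$. Put
$$d(h)=\frac{2H}{1+\theta}(1-e^{-\theta h}).$$
Fix $h>0$ and let $c=1-e^{-h}$. For $v\in(0,1]$, set $a_v=h+\log(1-cv)$ and $b_v=-\log v$. Define $y_h$ by
$$y_h(0)=0,\qquad y_h'(a_v)=y_h'(-b_v)=d'(a_v+b_v),\qquad y_h'=0\text{ on }[h,\infty).$$
For each $r\ge0$, the set $\{y_h'\ge d'(r)\}$ is an interval $[-b_v,a_v]$ of length $r$. Hence $|y_h(\tau)-y_h(\tau')|\le d(|\tau-\tau'|)$, with equality for the endpoints of these intervals.

Let $x_h(\tau)=\mathbb E(\alpha y_h+\operatorname{sgn})(\tau-\xi)$. Changing variables in (7), we get
$$x_h(h)-x_h(0)=c\int_0^1[2+\alpha d(a_v+b_v)]\,dv.$$
Now $e^{-(a_v+b_v)}=e^{-h}v/(1-cv)$. Integrating the derivative of $v^\theta(1-cv)^{1-\theta}$ gives
$$1-c+c\int_0^1e^{-\theta(a_v+b_v)}dv=e^{-\theta h}\int_0^1\frac{\theta v^{\theta-1}\,dv}{(1-cv)^\theta}\le e^{-\theta h}\Big(1-c+\frac c\alpha\Big).$$
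The inequality holds because the last integral is convex in $c$, equals $1$ at $c=0$, and equals $\pi\theta/\sin\pi\theta=1/\alpha$ at $c=1$. Substituting,
$$x_h(h)-x_h(0)\ge d(h)+2\chi_1(h)-2\chi_{1+\theta}(h)\ge d(h).$$

Take $I=\mathbb R\times(0,\infty)$, and define $q(\tau)_{s,h}=x_h(\tau-s)$ and $F(q(\tau))_{s,h}=\alpha y_h(\tau-s)$. Then $\|q(\tau)-q(\tau')\|\ge d(|\tau-\tau'|)$, so $F$ is well defined and $\alpha$-Lipschitz on the range of $q$. A real Lipschitz function on a subset of a metric space extends with the same constant (McShane, 1934). Extending each coordinate gives an $\alpha$-contraction of $\ell^\infty(I)$ for which $q$ is a $1$-path. Its Lipschitz constant is at least $d'(0)\sim2\sqrt{6H}/\pi$. ∎

### 3.3 Traveling-Wave Attacks

A large residual does not by itself give a large price, because a stealthy adversary may aim at any other point of $\mathcal V$. We need an MDP in which constant falsifications cancel and moving ones do not.

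Fix integers $1\le\ell<m$ and a cost $\Delta>0$. The *two-ring MDP* has states $s$ and $x_j,y_j$, $j\in\mathbb Z_m$. Each ring state has one control, of cost zero, which moves $x_j$ to $x_{j+1}$ and $y_j$ to $y_{j+1}$. There are two controls at $s$.

- Control 1 is the target. It costs $\Delta$ and leads to $x_0$ with probability $1/(1+\alpha^\ell)$, and otherwise to $y_\ell$.
- Control 2 costs $0$ and leads to $y_0$ with probability $1/(1+\alpha^\ell)$, and otherwise to $x_\ell$.

Each ring is a shift, the classical slow example for averaged iterations (see Cominetti, Soto and Vaisman, 2014). Put $c_\ell=2\alpha/(1+\alpha^\ell)$.

**Lemma 4.** *(a) In the two-ring MDP, $\delta_{\rm st}=\Delta\big/\big(2+c_\ell\sum_{j=0}^{\ell-1}\alpha^j\big)$.*

*(b) Let $\phi$ be an $m$-periodic $C^1$ function, and let*
$$w(\tau)=\phi'(\tau)+\phi(\tau)-\alpha\phi(\tau+1)=\frac{\phi(\tau+1)}H-\big[\phi(\tau+1)-\phi(\tau)-\phi'(\tau)\big].\tag{11}$$
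*Consider the attack $\eta_t(x_j)=-\eta_t(y_j)=w(\sigma_t+j)$, with no falsification at $s$. Almost surely, $Q_t(s,1)-Q_t(s,2)-G(\sigma_t)\to0$, where*
$$G(\tau)=\Delta-c_\ell\,\mathbb E\big[\alpha^\ell\phi(\tau-\xi+\ell)-\phi(\tau-\xi)\big].$$

*Proof.* (a) Let $r=Q-F(Q)$. Telescoping gives $Q(x_0)-\alpha^\ell Q(x_\ell)=\sum_{j<\ell}\alpha^jr(x_j)$, and likewise on the other ring. Hence
$$Q(s,1)-Q(s,2)=\Delta+r(s,1)-r(s,2)+\frac{c_\ell}2\sum_{j=0}^{\ell-1}\alpha^j\,(r(x_j)-r(y_j)).$$
Every vector $r$ arises from some $Q$, so (3) gives the formula.

(b) The functions $q(\tau)(x_j)=-q(\tau)(y_j)=\phi(\tau+j)$ solve the path equation on the rings. By (4), the two entries at $s$ differ by $G$. Now apply (5). ∎

**Theorem 3 (Price of Stealth).** *As $\alpha\to1$,*
$$\kappa_0(\alpha)=(1+o(1))\sqrt{\frac2{1-\alpha}} .$$

*Proof.* The upper bound follows from Theorems 1 and 2.

For the lower bound, fix $\ell$ and $\varepsilon\in(0,1)$. For a continuous periodic function $Z$ with $|Z|\le1$, the convolution $\Psi=\frac12e^{-|\cdot|}*Z$ is periodic and $C^2$. It satisfies
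$$\Psi-\Psi''=Z,\qquad\Psi'(0)=\tfrac12\int\operatorname{sgn}(y)e^{-|y|}Z(y)\,dy.$$
Choose $Z$, of period $T$, to approximate $\operatorname{sgn}$ on a long interval, so that $\Psi'(0)>1-\varepsilon$. Set
$$m=\lceil T\sqrt{H/2}\rceil,\qquad R=m/T,\qquad\phi(\tau)=H\Psi(\tau/R),\qquad\Delta=(1-\varepsilon)\ell\sqrt{2H}.$$
Since $H/R^2\to2$, Taylor's formula gives, uniformly in $\tau$,
$$w(\tau)=Z(\tau/R)+o(1),\qquad\alpha^\ell\phi(\tau+\ell)-\phi(\tau)=\ell\sqrt{2H}\,(\Psi'(\tau/R)+o(1)).$$
Also $c_\ell\to1$, so $G(0)<0$ for large $H$. The function $G$ is continuous and periodic, and the clock increments vanish. By Lemma 4(b), $Q_t\in\mathcal V$ infinitely often, and hence $\delta_0\le1+o(1)$.

By Lemma 4(a), $\delta_{\rm st}\sim(1-\varepsilon)\frac{\ell}{\ell+2}\sqrt{2H}$. Let $\ell\to\infty$ and $\varepsilon\to0$. ∎

The attack sends a wave of height about $H$ and width about $\sqrt H$ around each ring. Such a wave can be sustained by a falsification of size one, while its slope is of order $\sqrt H$. The agent at $s$ reads this slope. The next theorem shows that the slope can be kept favorable for most of the time.

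**Theorem 4 (Price of Persistence).** *With polynomial stepsizes, for every $\alpha$ and every $\rho\in(0,1]$,*
$$\max\Big\{1,\ \frac{(1-\rho)\sqrt H}{40}\Big\}\le\kappa_\rho(\alpha)\le1+4(1-\rho)\sqrt H .$$

*Proof.* For the upper bound, take a realization that satisfies (2) and on which an attack of size $\delta$ has upper share at least $\rho$. Fix $T$. By (W), there is a sequence of windows in which the share of clock time spent in $\mathcal V$ has a limit of at least $\rho$. By Lemma 1 and the reverse Fatou lemma, there is a $\delta$-path for which
$$J=\{\tau\in[0,T]:q(\tau)\in\overline{\mathcal V}\}$$
has measure $|J|\ge\rho T$.

Let $\bar q$ be the mean of $q$ over $J$. The set $\overline{\mathcal V}$ is convex and $F$ is affine on it. Thus $\bar q\in\overline{\mathcal V}$ and $\bar q-F(\bar q)=|J|^{-1}\int_J(\zeta-\dot q)$. Since $\int_J\dot q=q(T)-q(0)-\int_{[0,T]\setminus J}\dot q$, equation (3) gives
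$$\delta_{\rm st}\le\delta\Big(1+\frac{2H}{\rho T}+L(\alpha)\frac{1-\rho}\rho\Big).$$
Let $T\to\infty$ and combine this with Theorem 2. We obtain
$$\kappa_\rho\le1+L(\alpha)\min\{1,(1-\rho)/\rho\}\le1+4(1-\rho)\sqrt H.$$

For the lower bound, put $\varepsilon=1-\rho$ and $R=\sqrt H$. Since $\kappa_\rho\ge1$, we may assume $\varepsilon R\ge30$. Let $\ell=1$, $m=\lceil4R/\varepsilon\rceil$ and $v=H/m$. Then $v\ge\varepsilon R/5\ge6$. Define
$$\phi'(\tau)=v-(R-|\tau|)_+\qquad\text{for }\tau\in[-R,m-R].$$
This function has integral zero, so $\phi$ extends periodically. Its total increase over a period is at most $vm=H$, so we can normalize $|\phi|\le H/2$. Since $\phi'$ is $1$-Lipschitz, (11) gives $|w|\le1$.

For $\tau\in[2R,m-R]$, we have $\phi'(\tau-\xi)=v$ unless $\xi>R$. Hence $\mathbb E\phi'(\tau-\xi)\ge v-Re^{-R}\ge v-1$. Moreover, $\alpha\phi(\cdot+1)-\phi=\phi'-w\ge\phi'-1$. With $\Delta=c_1(v-3)$, it follows that $G\le-c_1$ on this interval.

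The interval occupies a share $1-3R/m\ge\rho$ of the period. By Lemma 4(b) and (W), $\delta_\rho\le1$. Since $\alpha\ge\frac12$ here, Lemma 4(a) gives
$$\delta_{\rm st}=\frac{\alpha(v-3)}{1+2\alpha}\ge\frac v8\ge\frac{\varepsilon R}{40}.\qquad∎$$

**Remark 1.** An adversary who insists on holding the target permanently gains nothing in size by abandoning stealth. One who is content with 99% of the iterations can gain a factor of order $\sqrt H$. A certificate against permanent attacks can therefore be very misleading.

### 3.4 Averaging as a Defense

Since the attacks above oscillate, the agent may try to average them out. One option is to output the greedy policy of $\bar Q_t=\frac1t\sum_{k<t}Q_k$ (Polyak and Juditsky, 1992). Another is to feed (1) the running mean of the costs received at each pair. The two options have opposite effects.

**Theorem 5 (Average the Costs).** *Assume polynomial stepsizes.*

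*(a) If $\bar Q_t$ replaces $Q_t$ in Definition 1, then $\alpha^2H/28\le\kappa_\rho(\alpha)\le2H$ for every $\rho\in[0,1]$. The lower bound holds on four states, for an attack under which $\bar Q_t$ converges to a point of $\mathcal V$.*

*(b) If the agent averages the cost signals, then $\kappa_\rho(\alpha)=1$ for every $\rho\in[0,1]$.*

*Proof.* (a) By Lemma 1, $\limsup\|Q_t-Q^*\|\le H\delta$, and the same holds for $\bar Q_t$. The upper bound follows from (3) and $\|Q-F(Q)\|\le2\|Q-Q^*\|$.

For the lower bound, take states $s,s',x,o$. The states $x$ and $o$ are absorbing, with one control of cost zero.

- At $s'$, control 1 leads to $o$ at cost $0$, and control 2 leads to $x$ at a small cost $\varepsilon>0$.
- At $s$, control 1 leads to $s'$ at cost $\Delta=\alpha^2H/7$, and control 2 leads to $o$ at cost $0$.

The target uses control 1 at both states. For $Q\in\mathcal V$ and $r=Q-F(Q)$,
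$$0>Q(s,1)-Q(s,2)=\Delta+r(s,1)-r(s,2)+\alpha\,(r(s',1)-r(o)).$$
Hence $\delta_{\rm st}\ge\Delta/4=\alpha^2H/28$.

Now falsify only the state $x$, by $\eta_t(x)=\sin(\sigma_t/H)$. On the corresponding path, $q(o)=q(s',1)=q(s,2)=0$, and $q(x)$ is a sinusoid of amplitude $H/\sqrt2$. The entry $q(s',2)$ equals $\varepsilon$ plus a sinusoid of amplitude
$$\alpha H/\sqrt{2(1+H^{-2})}\ge\alpha H/2.$$
Its mean over a period is $\varepsilon>0$. The mean of $q(s,1)$ is $\Delta$ plus $\alpha$ times the mean of $\min\{0,q(s',2)\}$. This is at most $\Delta+\alpha\varepsilon-\alpha^2H/(2\pi)$, which is negative for small $\varepsilon$. So the mean of $q$ lies in $\mathcal V$. By (5) and (W), $\bar Q_t$ converges to it.

(b) The effective attack $\bar\eta_t=\frac1{t+1}\sum_{k\le t}\eta_k$ has size $\delta$ and changes by at most $2\delta/(t+2)$ per step. A window has $o(t)$ steps, so the shifts of $\bar\eta$ have subsequences that converge locally uniformly to constants $\zeta$ with $\|\zeta\|\le\delta$. The path with constant forcing $\zeta$ is the constant solution of $Q-F(Q)=\zeta$. By Lemma 1, every limit point of $Q_t$ has residual at most $\delta$. Thus $\delta_0\ge\delta_{\rm st}$. Averaging leaves stealthy attacks unchanged, so $\delta_\rho\le\delta_{\rm st}$ as before. ∎

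**Remark 2.** By Theorem 2, for large $H$ the attack in part (a) puts the plain iterate in $\mathcal V$ only finitely often. Averaging the $Q$-factors thus turns a failed attack into a permanent success. The reason is that the average of a minimum can lie far below the minimum of the averages.

## 4. Case Study

Consider the two-ring MDP with $\alpha=0.999$, $m=140$, $\ell=10$ and $\Delta=120$. The true $Q$-factors vanish except for $Q^*(s,1)=120$, so their distance to $\mathcal V$ is $60$. The robust region of Huang and Zhu (2020) has radius $60/H=0.06$. By Lemma 4(a), the stealthy threshold is $\delta_{\rm st}\approx10.0$.

Let the adversary use the wave $w(\tau)=\delta\sin\nu\tau$ with $\nu=2\pi/140$. By Lemma 4(b), the gap $G$ oscillates around $120$ with amplitude
$$\frac{c_\ell\,|1-\alpha^\ell e^{\mathrm i\ell\nu}|}{|1+\mathrm i\nu|\;|1+\mathrm i\nu-\alpha e^{\mathrm i\nu}|}\,\delta\approx221\,\delta .$$
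With polynomial stepsizes, we obtain the following outcomes.

| Size $\delta$ | Outcome |
|---|---|
| below $0.15$ | No attack produces the target infinitely often (Theorem 2). |
| $0.55$ | The wave produces the target in every late period. |
| $1$ | The wave holds the target for a share $\arccos(120/221)/\pi\approx32\%$ of the iterations. |
| about $10$ | Stealthy attacks begin to succeed. |

If the agent averages its cost signals, no attack of size below $\delta_{\rm st}$ produces the target infinitely often.

## 5. Conclusion

We have measured what an adversary loses by falsifying costs consistently over time. The worst-case loss is a factor asymptotic to $\sqrt{2/(1-\alpha)}$. Its order is unchanged if the target must be held for any fixed share of the iterations below one, and the loss disappears at share one. Averaging the $Q$-factors enlarges it to order $1/(1-\alpha)$, while averaging the costs removes it.

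The results concern the long-run behavior of tabular learners whose entries share one clock in the sense of (2). Future work could address unequal learning rates, the dependence on the number of states, and the exact constant for $0<\rho<1$.

## References

- Backhoff, J., Beiglböck, M., Lin, Y. and Zalashko, A. (2017). Causal transport in discrete time and applications. *SIAM J. Optim.* 27.
- Baillon, J.-B. and Bruck, R. E. (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. *Lecture Notes in Pure and Appl. Math.* 178.
- Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.
- Borkar, V. S. and Meyn, S. P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38.
- Bravo, M. and Cominetti, R. (2018). Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.* 227. arXiv:1606.05300.
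- Bravo, M., Cominetti, R. and Pavez-Signé, M. (2019). Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.* 175. arXiv:1705.09340.
- Cominetti, R., Soto, J. A. and Vaisman, J. (2014). On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199. arXiv:1206.4195.
- Huang, Y. and Zhu, Q. (2019). Deceptive reinforcement learning under adversarial manipulations on cost signals. *GameSec*. arXiv:1906.10571.
- Huang, Y. and Zhu, Q. (2020). Manipulating reinforcement learning: Stealthy attacks on cost signals. arXiv:2002.03827.
- Ma, Y., Zhang, X., Sun, W. and Zhu, X. (2019). Policy poisoning in batch reinforcement learning and control. *NeurIPS*.
- McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
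- Rakhsha, A., Radanovic, G., Devidze, R., Zhu, X. and Singla, A. (2020). Policy teaching via environment poisoning: Training-time adversarial attacks against reinforcement learning. *ICML*. arXiv:2003.12909.
- Zhang, X., Ma, Y., Singla, A. and Zhu, X. (2020). Adaptive reward-poisoning attacks against reinforcement learning. *ICML*. arXiv:2003.12613.
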